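# Nearly Tight Additive Guarantees for Degree Bounded Survivable Network Design

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how far the degree bounds must be exceeded when the standard linear program for the minimum bounded degree Steiner network problem is rounded. The best known guarantee is $\min\{b_v+3r_{\max},\,2b_v+2\}$ at twice the optimal cost, where $b_v$ is the bound on $v$ and $r_{\max}$ is the largest connectivity requirement. We give a randomized algorithm with expected cost at most twice the optimum and expected degrees at most $b_v+\min\{b_v,r_{\max}\}$. Relative to the linear program, this is exactly optimal among guarantees whose violation is sublinear in $b_v$. We also give a deterministic algorithm with cost at most twice the optimum and degrees at most $b_v+\min\{b_v,r_{\max}\}+O(\log n)$ on graphs with $n$ vertices.

**Keywords** Approximation Algorithm · Steiner Network · Degree Bounds · Iterative Rounding · Integrality Gap

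## 1 Introduction

An instance of the *minimum bounded degree Steiner network* problem consists of a loopless undirected multigraph $G=(V,E)$ on $n$ vertices, edge costs $c_e\ge 0$, integer degree bounds $b_v\geq 0$, and integer requirements $r_{uv}\geq 0$. An edge set $H\subseteq E$ is a *Steiner network* if it contains $r_{uv}$ edge-disjoint paths between every pair $u,v$. We seek a cheapest Steiner network with $d_H(v)\le b_v$ for all $v$. We write $r_{\max}$ for the largest requirement.

Even feasibility is NP-hard to decide, so approximation algorithms are allowed to exceed the degree bounds. The best known ones round the cut relaxation (LP) of Section 2.1 and pay at most twice its optimal value $\mathrm{lp}$. Lau, Naor, Salavatipour and Singh [7] obtained degrees at most $2b_v+3$, which Louis and Vishnoi [10] lowered to $2b_v+2$. Lau and Singh [8] gave the first additive guarantee, $b_v+6r_{\max}+3$, and showed that (LP) forces a violation of $\Omega(r_{\max})$. Lau and Zhou [9] unified the two lines of work in one algorithm with guarantee $\min\{b_v+3r_{\max},\,2b_v+2\}$.

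Their result makes the violation a single function of $b_v$, which grows linearly for small bounds and is constant for large ones. What is the best function of this kind? We show that for expected degrees it is exactly $\min\{b_v,r_{\max}\}$, and that the same function can be achieved in the worst case up to a logarithmic term.

**Theorem 1** *There is a randomized polynomial time algorithm that, given a feasible solution $x$ to (LP) and a vertex $\rho$, always returns a Steiner network $H$, with $\Pr[e\in H]\le 2x_e$ for every edge $e$ and*
$$\mathbb E[d_H(v)]\le b_v+\min\{b_v,r_{\max}\}\quad\text{for all } v,\qquad \mathbb E[d_H(\rho)]\le b_\rho .$$

**Theorem 2** *There is a deterministic polynomial time algorithm that, given an instance for which (LP) is feasible and a probability distribution $\pi$ on $V$, returns a Steiner network $H$ of cost at most $2\,\mathrm{lp}$ with*
$$d_H(v)\le b_v+\min\{b_v,r_{\max}\}+7+p_v\quad\text{for all } v,$$
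*where the $p_v$ are nonnegative integers satisfying $\sum_v \pi_v(3/2)^{p_v}\le 3$.*

**Theorem 3** *Let $r\ge1$ be an integer.*

1. *Let $g\geq 0$ be a function with $g(b)=o(b)$. Suppose that every instance with $r_{\max}\le r$ and feasible (LP) has a random Steiner network $H$, of any cost, with $\mathbb E[d_H(v)]\le b_v+g(b_v)$ for all $v$. Then $g(b)\ge\min\{b,r\}$ for every $b$.*
2. *For every integer $B\ge 2r$ there is an instance with $O(rB)$ vertices, $r_{\max}=r$ and all degree bounds equal to $B$, in which (LP) is feasible but every Steiner network has a vertex of degree at least $B+r$.*

With $\pi$ uniform, Theorem 2 gives degrees at most $b_v+\min\{b_v,r_{\max}\}+O(\log n)$. If only $k$ vertices have degree bounds that matter, taking $\pi$ uniform on them replaces $\log n$ by $\log(2k)$. The additive violation thus drops from $3r_{\max}$ to $r_{\max}+O(\log n)$, and Theorem 3 shows that the coefficient of $r_{\max}$ cannot be lowered further. Theorem 3 also shows that the factor two in the other branch of the guarantee in [9] is unavoidable. Any rounding of (LP) with an additive guarantee must allow degree $2b_v$ when $b_v\le r_{\max}$.

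For Steiner forests, where $r_{\max}=1$, Theorem 1 gives expected degrees at most $b_v+1$. In the worst case, $b_v+3$ is achievable [8, 9] and (LP) can force $b_v+2$ [7].

Our results have two limitations. The worst-case bound of Theorem 2 improves on [9] only when $r_{\max}$ exceeds a constant multiple of the logarithmic term, and we do not know whether that term can be replaced by a constant. Also, Theorem 3 concerns (LP) and is not a hardness of approximation result.

### 1.1 Related Work

Iterative rounding is due to Jain [5], who used it to approximate the problem without degree bounds within a factor of two. Iterative relaxation was introduced in [7], and it gives violation one at optimal cost for spanning trees [12]. For uniform requirements, Kumar and Swamy [6] obtain constant additive degree violation at the price of a constant loss in connectivity. We meet all requirements exactly.

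We use several existing ideas. Our token distribution is that of Nagarajan, Ravi and Singh [11], which builds on the fractional tokens of Bansal, Khandekar and Nagarajan [1]. Dinitz, Kortsarz and Li [2] used random extreme points with a prescribed expectation to control the $\ell_p$-norm of the degrees of a Steiner network. Half-integral degree bounds that never fall below one come from [10], and our hard example is assembled from copies of the example in [8]. The absence of any violation at $\rho$ in Theorem 1 is in the spirit of Frank's integrality results for edges added at one vertex [3].

## 2 Technical Overview

We first recall the standard framework, and then explain where we depart from it.

### 2.1 Iterative Rounding and Relaxation

For $S\subseteq V$, let $\delta(S)$ be the set of edges with exactly one endpoint in $S$. Let $f(S)=\max\{r_{uv}:u\in S,\ v\notin S\}$, with $f(\emptyset)=f(V)=0$. Writing $x(D)=\sum_{e\in D}x_e$, the relaxation is

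$$
\begin{aligned}
\text{(LP)}\qquad \text{minimize}\quad & c\cdot x\\
\text{subject to}\quad & x(\delta(S))\ge f(S) && \forall S\subseteq V\\
& x(\delta(v))\le b_v && \forall v\in V\\
& 0\le x_e\le 1 && \forall e\in E.
\end{aligned}
$$

An iterative algorithm keeps a set $H$ of chosen edges and a disjoint set $F$ of undecided edges. From now on, $\delta(S)$ contains only edges of $F$. The residual cut polytope is
$$P(H,F)=\{x\in[0,1]^F:\ x(\delta(S))\ge f(S)-d_H(S)\ \text{ for all } S\subseteq V\},$$
where $d_H(S)$ counts the edges of $H$ leaving $S$. It can be separated by maximum flow computations. So in polynomial time we can find an optimal extreme point, or write a given point as a convex combination of extreme points [4].

An edge is *heavy* if $x_e\ge\frac12$ and *light* otherwise. Jain [5] proved that every nonzero extreme point of $P(H,F)$ has a heavy edge. We also use the multiplicative guarantee in the following form. It applies because it is proved for skew supermodular requirement functions, and $f-d_H$ is such a function.

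**Lemma 1 ([10], Theorem 3.1 and its proof; see also [9])** *Let $x\in P(H,F)$, and let $b'_v$ be integers with $x(\delta(v))\le b'_v$ for all $v$. In polynomial time one can find $J\subseteq F$ such that $H\cup J$ is a Steiner network, $c(J)\le 2\,c\cdot x$, and $d_J(v)\le 2b'_v+2$ for all $v$.*

The algorithm in [9] keeps a set $W$ of *protected* vertices, whose edges are never rounded up. It *releases* a vertex from $W$ once that vertex can afford all of its undecided edges. The price of a release is therefore the gap $\sum_{e\in\delta(v)}(1-x_e)$.

This price is too high for light edges, since Jain's rounding at most doubles their value. We use instead the *fractionality* of $v$,
$$\phi(v)=\sum_{e\in\delta(v)}\min\{x_e,\,1-x_e\}.$$
It is the price of taking every heavy edge and doubling every light edge:
$$x(\delta(v))+\phi(v)=\sum_{e\in\delta(v)}\min\{1,\,2x_e\}.\tag{1}$$
Our algorithms release a vertex when its fractionality is at most about $r_{\max}$.

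### 2.2 Analysis

A set $S$ is *tight* if $x(\delta(S))=f(S)-d_H(S)$. For a tight set, $x(\delta(S))$ is an integer no larger than $r_{\max}$. We write $\chi_D\in\mathbb R^F$ for the characteristic vector of $D\subseteq F$. A family is *laminar* if any two of its members are nested or disjoint.

**Lemma 2 ([5])** *Let $x\in P(H,F)$ have only positive entries, and let $\rho\in V$. There is a laminar family $\mathcal L$ of tight sets, none containing $\rho$, such that the vectors $\chi_{\delta(R)}$ for $R\in\mathcal L$ span $\chi_{\delta(S)}$ for every tight set $S$.*

The usual statement does not mention $\rho$. To obtain this form, replace each member containing $\rho$ by its complement. This preserves laminarity and all the cuts.

The analyses in [7, 8, 9, 10] count tokens over the whole of $\mathcal L$. We count only inside a minimal set $S$ that contains a protected vertex, and we use only the variables of edges with both endpoints in $S$. The members of $\mathcal L$ strictly inside $S$ contain no protected vertex. When the algorithm cannot round any edge, all edges within those members are therefore light, and the argument of [11] applies to them. The count then shows that the protected vertices in $S$ can be fractional only to the extent that tokens enter across $\delta(S)$. At most $x(\delta(S))\le r_{\max}$ tokens do so.

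This is all that Theorem 1 needs. For Theorem 2 we must also limit, in the worst case, how many light edges a released vertex receives. A constraint with a half-integral bound of at least one pays for itself in the token count, so we lower such a bound by $\frac12$ for each chosen edge until it reaches one. Edges chosen after that point are controlled by one exponential potential constraint shared by all vertices. This constraint is the source of the terms $p_v$.

## 3 Algorithm and Analysis

Both algorithms rest on the following lemma, which is proved in Section 4.

**Lemma 3** *Let $\emptyset\ne W\subseteq V$, $T\subseteq W$ and $\rho\in V$. Let $Q$ be obtained from $P(H,F)$ by adding*

- *(i) for some vertices $v\notin W$, one constraint $x(L_v)\le\beta_v$ each, where $L_v\subseteq\delta(v)$ and $\beta_v\in\{1,\frac32,2,\frac52,\dots\}$;*
- *(ii) for each $w\in T$, one upper bound on $x(\delta(w))$;*
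- *(iii) $q$ arbitrary linear constraints.*

*Let $x$ be an extreme point of $Q$ such that $0<x_e<1$ for all $e\in F$ and every heavy edge has an endpoint in $W$. Then there is a set $S$ meeting $W$, which is either $V$ or a tight set not containing $\rho$, such that*
$$\sum_{w\in S\cap W}\phi(w)\ \le\ x(\delta(S))+|S\cap T|+q .$$

### 3.1 Proof of Theorem 1

The randomized algorithm uses no degree constraints. Whenever an edge leaves $F$, we drop its coordinate from $x$.

**Algorithm 1: Randomized rounding**

1. Set $H\leftarrow\emptyset$, $F\leftarrow E$ and $W\leftarrow V$. Let $x$ be the given solution.
2. **while** $F\neq\emptyset$ **do**
   - (a) Replace $x$ by a random extreme point of $P(H,F)$ whose expectation is $x$.
   - (b) Delete from $F$ every edge with $x_e=0$. Move from $F$ to $H$ every edge with $x_e=1$ and every heavy edge with no endpoint in $W$.
   - (c) If (b) changed nothing, remove from $W$ a vertex $w$ such that either $w\ne\rho$ and $\phi(w)\le r_{\max}$, or $\phi(w)=0$.
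3. Return $H$.

Every step preserves $x\in P(H,F)$. Suppose that (b) changes nothing. By Jain's theorem there is a heavy edge, so $W\ne\emptyset$, and Lemma 3 applies with no added constraints. If the resulting set is $V$, then every vertex of $W$ has fractionality zero. Otherwise the set avoids $\rho$ and contains a vertex of $W$ with fractionality at most $r_{\max}$. Hence (c) can always be carried out, and there are at most $|E|+n$ iterations. At the end $d_H(S)\ge f(S)$ for all $S$, so $H$ is a Steiner network by Menger's theorem.

Extend $x$ to $z\in[0,1]^E$ by setting $z_e=1$ on $H$ and $z_e=0$ on deleted edges. Step (a) preserves $z$ in conditional expectation. Step (b) changes $z$ only by raising to one some heavy edges with no endpoint in $W$.

The quantity $\min\{1,2z_e\}$ is concave in $z_e$ and is unchanged by (b) and (c), so it is a supermartingale. Its final value is the indicator of $e\in H$. Thus $\Pr[e\in H]$ is at most twice the initial value of $x_e$, and in particular $\mathbb E[d_H(v)]\le 2b_v$.

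Now fix a vertex $v$, and let $E_v$ be the set of all edges of $G$ incident to $v$. Let $a_v=r_{\max}$ if $v\ne\rho$, and let $a_\rho=0$. Define
$$Y_v=\begin{cases} z(E_v)+a_v & \text{while } v\in W,\\[2pt] \sum_{e\in E_v}\min\{1,2z_e\} & \text{after } v \text{ is released.}\end{cases}$$
While $v\in W$, step (a) preserves $Y_v$ in conditional expectation and step (b) does not change it. When $v$ is released we have $\phi(v)\le a_v$, so $Y_v$ does not increase, by (1). Afterwards $Y_v$ is a sum of supermartingales. Its initial value is at most $b_v+a_v$, and its final value is at least $d_H(v)$. Hence $\mathbb E[d_H(v)]\le b_v+a_v$. □

### 3.2 Proof of Theorem 2

For each released vertex $v$, the deterministic algorithm stores a set $L_v\subseteq\delta(v)$, a half-integral bound $\beta_v\ge1$ and a counter $p_v$. The set $L_v$ consists of the undecided edges at $v$ that were light when $v$ was released. Let $U=\{v\notin W:\beta_v=1\}$. The algorithm works with the program

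$$
\begin{aligned}
\text{(LP}'\text{)}\qquad \text{minimize}\quad & c\cdot x\\
\text{subject to}\quad & x\in P(H,F)\\
& x(\delta(w))\le b_w-d_H(w) && \forall w\in W\\
& x(L_v)\le\beta_v && \forall v\notin W\\
& \sum_{v\in U}\pi_v\left(\tfrac32\right)^{p_v}\left(x(L_v)+\tfrac12\right)\le \tfrac32\sum_{v\in U}\pi_v .
\end{aligned}
$$

We call the last inequality the *potential constraint*.

**Algorithm 2: Deterministic rounding**

1. Set $H\leftarrow\emptyset$, $F\leftarrow E$ and $W\leftarrow V$.
2. **repeat:** compute an optimal extreme point $x$ of (LP′) and perform the first step that applies.
   - (a) If some edge has $x_e=0$, delete it from $F$ and from the sets $L_v$.
   - (b) If some edge $e$ has $x_e=1$, or is heavy with no endpoint in $W$, move it from $F$ to $H$. For each $v\notin W$ with $e\in L_v$, remove $e$ from $L_v$, and then decrease $\beta_v$ by $\frac12$ if $\beta_v>1$, or increase $p_v$ by one otherwise.
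   - (c) If $W\neq\emptyset$, remove from $W$ a vertex $w$ with $\phi(w)\le r_{\max}+2$. Let $L_w$ be the set of light edges in $\delta(w)$, and set $\beta_w\leftarrow\max\{1,\frac12\lceil 2x(L_w)\rceil\}$ and $p_w\leftarrow0$.
   - (d) Otherwise, apply Lemma 1 with $b'_v=\lceil x(\delta(v))\rceil$ and return $H\cup J$.

*Feasibility.* Initially (LP′) is (LP). We check that after each of (a), (b) and (c), the restriction of $x$ to the new set $F$ is feasible for the new program.

This is immediate for (a). In (b), the cut constraints remain satisfied because $x_e\le1$. A protected vertex is affected only if $x_e=1$, so its constraint remains satisfied too. If $e\in L_v$, then $x(L_v)$ falls by at least $\frac12$, so $x(L_v)\le\beta_v$ still holds. In (c), the new constraint $x(L_w)\le\beta_w$ holds by the choice of $\beta_w$.

It remains to check the potential constraint. A vertex entering $U$ has $p_v=0$ and $x(L_v)\le1$, so it adds at most $\frac32\pi_v$ to the left side and exactly $\frac32\pi_v$ to the right side. No vertex leaves $U$. Suppose that (b) raises $p_v$ from $p$ to $p+1$, and let $m\le1$ be the value of $x(L_v)$ beforehand. The new value of $x(L_v)+\frac12$ is at most $m$, and
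$$\left(\tfrac32\right)^{p+1}m\ \le\ \left(\tfrac32\right)^{p}\left(m+\tfrac12\right).$$
So the term of $v$ does not increase.

*Termination.* When the algorithm performs (c), Lemma 3 applies with $T=W$ and $q=1$. It gives $k\ge1$ protected vertices whose total fractionality is at most $r_{\max}+k+1$. One of them has fractionality at most $1+(r_{\max}+1)/k\le r_{\max}+2$, so (c) can be carried out. Every iteration except the last shrinks $F$ or $W$, and hence the algorithm runs in polynomial time.

*Cost.* By the feasibility argument, re-solving (LP′) never increases $c\cdot x$. An edge chosen in (b) has $c_e\le2c_ex_e$. Thus $c(H)+2\,c\cdot x\le2\,\mathrm{lp}$ throughout. By Lemma 1, the output is a Steiner network of cost at most $2\,\mathrm{lp}$.

*Degrees.* For a released vertex $v$, consider
$$D_v=d_H(v)+|\delta(v)\setminus L_v|+2\beta_v-p_v .$$
Choosing an edge in (b) leaves $D_v$ unchanged, and deleting an edge in (a) cannot increase it. At the moment when $v$ is released, (1) gives
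$$d_H(v)+|\delta(v)\setminus L_v|+2x(L_v)=d_H(v)+x(\delta(v))+\phi(v)\le b_v+\min\{b_v,\,r_{\max}+2\},$$
where we also used $\phi(v)\le x(\delta(v))\le b_v$. The right side is an integer, and $2\beta_v\le\lceil2x(L_v)\rceil+2$. So from that moment on,
$$D_v\le b_v+\min\{b_v,r_{\max}\}+4.$$

In step (d), every vertex has been released and every edge of $F$ is light. Hence $2x(\delta(v))\le K$ for the integer $K=|\delta(v)\setminus L_v|+2\beta_v$. It follows that $2b'_v\le K+1$ and $d_J(v)\le K+3$. The degree of $v$ in the output is therefore at most
$$d_H(v)+K+3=D_v+p_v+3\le b_v+\min\{b_v,r_{\max}\}+7+p_v .$$

Finally, the potential constraint implies $\sum_{v\in U}\pi_v(3/2)^{p_v}\le3\sum_{v\in U}\pi_v$, and $p_v=0$ for $v\notin U$. Thus $\sum_v\pi_v(3/2)^{p_v}\le3$. □

## 4 Proof of Lemma 3

Let $\mathcal L$ be the family given by Lemma 2. Let $S$ be an inclusion-minimal member of $\mathcal L\cup\{V\}$ that meets $W$, and let $I$ be the set of edges of $F$ with both endpoints in $S$.

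### 4.1 The constraints inside $S$

Since $x$ is an extreme point and no bound $0\le x_e\le1$ is tight, the coefficient vectors of the other tight constraints span $\mathbb R^F$. Among the cut constraints, those in $\mathcal L$ suffice. The restrictions of these vectors to $I$ then span $\mathbb R^I$.

If a member of $\mathcal L$ contains $S$ or is disjoint from $S$, its vector restricts to zero. The same holds for a constraint of type (i) or (ii) at a vertex outside $S$. Apart from at most $|S\cap T|+q$ constraints of types (ii) and (iii), this leaves

- the sets $R\in\mathcal L$ with $R\subsetneq S$, which avoid $W$ by the minimality of $S$, and
- the tight constraints $x(L_v)=\beta_v$ with $v\in S\setminus W$.

Let $\mathcal A$ be a maximal collection of constraints of these two kinds whose vectors in $\mathbb R^F$ are linearly independent. Then
$$|I|\le|\mathcal A|+|S\cap T|+q.\tag{2}$$

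To treat the two kinds together, define an *end* to be a pair $(v,e)$ with $e\in\delta(v)$. Identify a set $R$ with the set of all ends at vertices of $R$, and identify the constraint on $L_v$ with $\{(v,e):e\in L_v\}$. For a set $A$ of ends, let $\partial A$ be the set of edges with exactly one end in $A$. In both cases, the coefficient vector of $A\in\mathcal A$ is $\chi_{\partial A}$.

The members of $\mathcal A$ now form a laminar family of sets of ends, and all of these ends lie at vertices of $S\setminus W$. By linear independence, the members are distinct and nonempty. The *children* of $A$ are the maximal members properly contained in $A$. An end is *owned* by the smallest member that contains it, if there is one.

A member arising from $L_v$ has no children. Indeed, any other member that meets it arises from a set $R\ni v$, and so contains all ends at $v$. Call $A$ *odd* if $x(\partial A)$ is not an integer. An odd member arises from some $L_v$, so it has no children and $x(\partial A)\in\{\frac32,\frac52,\dots\}$.

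### 4.2 Counting tokens

**Token assignment rule:** For each of its ends that has an owner, an edge $e$ gives $x_e$ tokens to that owner. If some member of $\mathcal A$ contains both ends of $e$, then $e$ also gives $1-2x_e$ tokens to the smallest such member.

In the second case $e$ has no endpoint in $W$, so it is light and $1-2x_e>0$. Let $t_e$ be the total amount given by $e$.

**Claim** $\ |\mathcal A|\le\sum_{e\in F}t_e$.

*Proof* Let $A\in\mathcal A$ have children $A_1,\dots,A_j$, and put $a=\chi_{\partial A}-\sum_i\chi_{\partial A_i}$. By linear independence, $a\ne0$. The possibilities for an edge $e$ are as follows.

| Position of the ends of $e$ | $a_e$ | Tokens given to $A$ |
|---|---|---|
| one owned by $A$, one outside $A$ | $1$ | $x_e$ |
| one owned by $A$, one in a child | $-1$ | $1-x_e$ |
| in two different children | $-2$ | $1-2x_e$ |
| both owned by $A$ | $0$ | $1$ |
| any other position | $0$ | $0$ |

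In every row the amount is nonnegative and differs from $a_ex_e$ by an integer. It is positive whenever $a_e\ne0$. So $A$ receives a positive amount that is congruent modulo one to
$$a\cdot x=x(\partial A)-\sum_ix(\partial A_i).$$

If neither $A$ nor any of its children is odd, this amount is at least one. If $A$ is odd, it receives $x(\partial A)\ge\frac32$, so it can keep one token and pass $\frac12$ to its parent, if it has one. If $A$ has an odd child, it receives a positive multiple of $\frac12$ from the edges and another $\frac12$ from that child. Thus every member ends up with at least one token. □

Let $\phi_e$ be the contribution of $e$ to $\sum_{w\in S\cap W}\phi(w)$. It equals $\min\{x_e,1-x_e\}$ times the number of endpoints of $e$ in $S\cap W$. We bound $t_e+\phi_e$ for each edge.

- Suppose $e\in I$. If $e$ has no endpoint in $W$, then it is light, $t_e\le1$ and $\phi_e=0$. If it has one, then $t_e\le x_e$ and $\phi_e\le1-x_e$. If it has two, then $t_e=0$ and $\phi_e\le1$. In each case $t_e+\phi_e\le1$.
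- Suppose $e\in\delta(S)$. If its endpoint in $S$ belongs to $W$, then $t_e=0$ and $\phi_e\le x_e$. Otherwise $t_e\le x_e$ and $\phi_e=0$. In both cases $t_e+\phi_e\le x_e$.
- Every other edge has $t_e=\phi_e=0$.

Summing over all edges and using the Claim, we obtain
$$|\mathcal A|+\sum_{w\in S\cap W}\phi(w)\ \le\ |I|+x(\delta(S)).$$
Together with (2), this proves Lemma 3. □

## 5 A hard example for the linear program

The example in [8] forces a total violation of $r$ on two vertices, which can share it equally. We arrange copies of it along a tree, so that there is nearly one copy per tree vertex and sharing no longer helps.

**Lemma 4** *Let $\Gamma$ be a tree with $m\geq 1$ edges, let $s\ge1$ be an integer, and let $b_w\ge s\deg_\Gamma(w)$ be an integer for each $w\in V(\Gamma)$. There is an instance with $r_{\max}=s$ whose vertex set contains $V(\Gamma)$, with the bounds $b_w$ on $V(\Gamma)$ and arbitrary positive bounds elsewhere, such that (LP) is feasible and every Steiner network $H$ satisfies*
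$$\sum_{w\in V(\Gamma)}\bigl(d_H(w)-b_w\bigr)\ge ms .$$

*Proof* Replace each edge $uw$ of $\Gamma$ by a *block* of $2s$ new vertices, each adjacent to both $u$ and $w$. Set $r_{uw}=s$, and give each vertex of the block requirement one to $u$. Attach $b_w-s\deg_\Gamma(w)$ pendant vertices to each $w\in V(\Gamma)$, each with requirement one to $w$. All other requirements are zero.

Set $x_e=\frac12$ on the block edges and $x_e=1$ on the pendant edges. Each $w\in V(\Gamma)$ has fractional degree $b_w$, and every other vertex has fractional degree one. The block of $uw$ carries a flow of value $s$ from $u$ to $w$. A vertex of this block can send half a unit to $u$ directly, and another half unit through $w$ and a second vertex of the block. Hence $x$ is feasible.

Let $H$ be a Steiner network. Since $\Gamma$ is a tree, every path from $u$ to $w$ consists of the two edges at one vertex of their block. So at least $s$ vertices of the block have degree two in $H$, and the rest have degree at least one. Thus $H$ contains at least $3s$ edges from each block, as well as all pendant edges. Each of these edges has exactly one endpoint in $V(\Gamma)$, and therefore
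$$\sum_{w\in V(\Gamma)}d_H(w)\ \ge\ 3sm+\sum_{w\in V(\Gamma)}\bigl(b_w-s\deg_\Gamma(w)\bigr)\ =\ ms+\sum_{w\in V(\Gamma)}b_w .\qquad\square$$

*Proof of Theorem 3* For the first part, the case $b=0$ is trivial, so let $b\ge1$ and $s=\min\{b,r\}$. Take $\Gamma$ to be a star with $m$ leaves, with bound $ms$ at the center and bound $b$ at each leaf. Taking expectations in Lemma 4 gives
$$g(ms)+m\,g(b)\ge ms .$$
Dividing by $m$ and letting $m\to\infty$ yields $g(b)\ge s$.

For the second part, take $\Gamma$ to be a path with $r$ edges, let $s=r$, and set every bound to $B$. The instance has $O(rB)$ vertices. In any Steiner network, the $r+1$ vertices of $\Gamma$ have total violation at least $r^2>(r+1)(r-1)$. One of them therefore has degree at least $B+r$. □
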